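# A Short Proof of the Minimax Rates for Indirect Long-Memory Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang (1997) found the minimax, wavelet threshold and minimax linear rates over Besov balls for linear inverse problems in fractional Gaussian noise, when the operator has a wavelet-vaguelette decomposition with quasi-singular values $2^{-j\alpha}$. We give a short, self-contained proof under his near orthogonality condition and a smoothness condition implied by his. The noise is never decorrelated or compared with white noise, and one hypercube inequality yields both lower bounds. As in Wang's proof, the data are taken to be the vaguelette coefficients. The same rates hold for the whole observed path if the vaguelettes are complete or mildly regular, and an example shows that some such proviso is needed.

*Running head:* Minimax Rates with Long-Memory Noise

*Key words:* Besov ball, fractional Gaussian noise, linear inverse problem, minimax linear risk, thresholding, wavelet-vaguelette decomposition.

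*AMS Subject Classification:* 62G05, 62C20, 42C40.

## 1 Introduction

Let a function $f$ be visible only through a linear transformation $Kf$, such as an integral or an Abel transform, and let the measurement errors have long memory. How accurately can $f$ be estimated? Donoho (1995) introduced the wavelet-vaguelette decomposition (WVD) to answer this question for white noise. Wang (1996) treated direct observations in fractional Gaussian noise, and Wang (1997) combined the two settings. The latter theorem gives the minimax rate over a Besov ball, shows that wavelet thresholding attains it, and gives the best rate of linear estimates. Its proof decorrelates the noise by a second WVD. It then passes to independent noise and obtains all three rates from Sections 7–9 of Donoho (1995).

Later work has concentrated on adaptation. Johnstone and Silverman (1997) and Johnstone (1999) studied data-driven thresholds for correlated noise. Wishart (2013) and Benhaddou, Kulik, Pensky and Sapatinas (2014) obtained rates for long-memory deconvolution, up to logarithmic factors. The closest treatment we know is that of Johnstone and Paul (2014), who prove exact adaptive rates in a correlated sequence model whose noise does not decrease with the level. Their upper bound rests on an oracle inequality for penalized least squares. Their lower bound rests on a comparison with independent noise and on the minimax theory of $\ell^p$ balls. They do not consider linear estimates.

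In this paper we prove all three parts of Wang's theorem directly, under its hypotheses and without any of these auxiliary results. Wang's proof treats the observed path and its vaguelette coefficients as the same experiment, and our basic statement is for those coefficients. We also cover the whole path when the vaguelettes are complete or mildly regular. In the regular case near orthogonality is not needed. For the whole path with no proviso at all the lower bounds can fail, as we show by an example.

Our method is to work with one coefficient at a time. The upper bounds need only the variance of each empirical coefficient. The lower bounds need only that changing one coefficient by its noise level is hard to detect, and this follows in one line from biorthogonality and Wang's condition. The linear lower bound requires no new statistical argument, because the average risk of a linear estimate is the same on a cube and on a suitable set of spikes.

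The individual tools are classical. The cube argument is due to Assouad (1983). Thresholds that vanish up to a critical level and then grow, and a pointwise inequality of the form (10) below, come from Delyon and Juditsky (1996). The passage from cube to spikes is a form of the quadratic hull argument of Donoho, Liu and MacGibbon (1990). Our contribution is to show that these tools apply to the correlated problem as it stands and suffice for the whole theorem.

Sections 2 and 3 fix the model and the decomposition. Section 4 states the results and Section 5 proves them.

## 2 Fractional Gaussian Noise Model

The model is

$$Y(dx)=(Kf)(x)\,dx+\eta\,B_H(dx),\qquad x\in\mathbb R,\qquad \eta=\epsilon^{2-2H}. \tag{1}$$

Here $B_H$ is fractional Brownian motion with $1/2\le H<1$, and $K$ is a possibly unbounded linear operator on $L^2(\mathbb R)$. The function $f$ lies in the domain of $K$ and is supported in $[0,1]$.

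Write $[\cdot,\cdot]$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R)$, and $\tilde u$ for the Fourier transform of $u$. Let $D=(-\Delta)^{1/4-H/2}$, which multiplies $\tilde u(\omega)$ by $|\omega|^{1/2-H}$. Let $\mathcal H=\{u\in L^2:Du\in L^2\}$, with norm $\|u\|+\|Du\|$.

We use only the spectral description of the noise [see Pipiras and Taqqu (2000)]. The integrals $Z(u)=\int u\,dB_H$, $u\in\mathcal H$, form a centered Gaussian process, linear in $u$, with

$$E\,Z(u)^2=\|Du\|^2. \tag{2}$$

Another normalization of $B_H$ would only multiply $\eta$ by a constant.

The data are the variables

$$[Y,u]=[Kf,u]+\eta Z(u),\qquad u\in\mathcal U,$$

where $\mathcal U$ is a linear subspace of $\mathcal H$. Observing the *whole path* means $\mathcal U=\mathcal H$. An estimate $\hat f$ is a measurable function of the data with values in $L^2[0,1]$, and its risk is

$$\varrho(f)=E_f\|\hat f-f\|^2_{L^2[0,1]}.$$

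A linear estimate has the form $\hat f=Sf+W$, where $S$ is a linear map and the law of $W$ does not depend on $f$.

## 3 Wavelets and WVD

**Wavelets.** Let $\psi_\lambda(x)=2^{j/2}\psi(2^jx-k)$, $\lambda=(j,k)\in\mathbb Z^2$, be an orthonormal basis of continuous, compactly supported wavelets [Daubechies (1992)]. Let $\Lambda$ index those whose supports meet $[0,1]$. At each level $j$, any point lies in a bounded number of supports. For large $j$, the number of supports meeting $[0,1]$ and the number contained in $[0,1]$ are both of order $2^j$. Put $\theta_\lambda=[f,\psi_\lambda]$ and $\theta_j=(\theta_{jk})_k$.

**Besov balls.** Fix $\sigma>0$ and $0<p,q\le\infty$, and put $s=\sigma+1/2-1/p$ and $p_-=\min(p,2)$. Let $\mathcal F$ be the set of $f$ as in Section 2 with $\|f\|_{B^\sigma_{p,q}}\le C$. As in Wang (1997), $\psi$ is regular enough for this seminorm to be equivalent to the $\ell^q$ norm of the sequence $2^{js}\|\theta_j\|_p$ [see Meyer (1990)]. We need only two consequences, for constants $C_0,c_0>0$ and levels $j\ge0$.

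(F1) Every $f\in\mathcal F$ satisfies $\|\theta_j\|_p\le C_02^{-js}$.

(F2) A combination of level-$j$ wavelets supported in $[0,1]$ belongs to $\mathcal F$ if $\|\theta_j\|_p\le c_02^{-js}$.

**WVD.** A family $(g_\lambda)$ is *near orthogonal* if $\|\sum a_\lambda g_\lambda\|^2\asymp\sum a_\lambda^2$ for all finite sums. A WVD for $K$ consists of numbers $\kappa_j>0$ and two near orthogonal families of vaguelettes $u_\lambda$, $v_\lambda$. They are obtained from $u_{0,0}$ and $v_{0,0}$ by the same dilations and translations as the wavelets, and they satisfy

$$K\psi_\lambda=\kappa_jv_\lambda,\qquad K^*u_\lambda=\kappa_j\psi_\lambda,\qquad [u_\lambda,v_\mu]=1(\lambda=\mu).$$

By scaling, $\|Du_\lambda\|=2^{j(1/2-H)}\|Du_{0,0}\|$. Wang's condition, that the normalized $Du_\lambda$ be near orthogonal, therefore reads

$$\Big\|D\sum_\lambda a_\lambda u_\lambda\Big\|^2\asymp\sum_\lambda 2^{j(1-2H)}a_\lambda^2. \tag{3}$$

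Observing the *vaguelette coefficients* $[Y,u_\lambda]$ means that $\mathcal U$ is the linear span of the $u_\lambda$.

## 4 Main Results

Put $y_\lambda=[Y,u_\lambda]/\kappa_j$. The wavelet shrinkage estimate with thresholds $(t_j)$ is

$$\hat f_{(t_j)}=\sum_{\lambda\in\Lambda}\delta_{t_j}(y_\lambda)\,\psi_\lambda\qquad\text{on }[0,1],$$

where $\delta_t$ is the soft rule $\operatorname{sgn}(y)(|y|-t)_+$ or the hard rule $y\,1(|y|\ge t)$. Let $R$, $R_W$ and $R_L$ be the infima of $\sup_{f\in\mathcal F}\varrho(f)$ over all estimates, over the estimates $\hat f_{(t_j)}$, and over linear estimates, respectively.

**Theorem 1.** *Let $K$ have a WVD with $\kappa_j=2^{-j\alpha}$. Suppose that $\gamma=\alpha+1-H>0$, which is automatic for $\alpha\ge0$, and that*

$$\sigma>\Big(\frac{2}{p_-}-1\Big)\max\Big(\gamma,\frac12\Big). \tag{4}$$

*Assume one of the following.*

*(a) The data are the vaguelette coefficients, and (3) holds.*

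*(b) The data are the whole path, (3) holds, and the span of the $u_\lambda$ is dense in $\mathcal H$.*

*(c) The data are the whole path, and $Du_{0,0}$ and $D^{-1}v_{0,0}$ belong to $L^2$.*

*Then, for either threshold rule, as $\epsilon\to0$,*

$$R\asymp R_W\asymp\epsilon^{2r},\qquad R_L\asymp\epsilon^{2r'},$$

*where*

$$r=\frac{2\sigma(1-H)}{\sigma+1+\alpha-H},\qquad r'=\frac{(2\sigma+1-2/p_-)(1-H)}{\sigma+3/2-1/p_-+\alpha-H}.$$

*Remark 1.* Case (a) contains Theorem 1 of Wang (1997), with the identification of the data that is made in its proof. For $p<2$ that theorem assumes $\sigma>(2/p-1)(\gamma+1/2)$, which implies (4). For $p\ge2$, (4) says only that $\sigma>0$. The range (4) is the dense regime of Johnstone and Paul (2014). Our estimates use only the $y_\lambda$ with $\lambda\in\Lambda$, so the theorem also holds if only these are observed.

*Remark 2.* Case (c) is easy to check and does not involve (3). It always holds for $H=1/2$. It holds if $u_{0,0}$ is integrable and $v_{0,0}$ has bounded variation. It also holds for Wang's examples of integration and fractional integration when $\psi$ has at least $\alpha+1$ vanishing moments and continuous derivatives. Indeed, in those examples $|\tilde u_{0,0}|\asymp|\omega|^\alpha|\tilde\psi|$ and $|\tilde v_{0,0}|\asymp|\omega|^{-\alpha}|\tilde\psi|$.

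The next statement is not used in the proof of the theorem. It explains why the data have to be specified. With the definition of WVD in Section 3, which is that of Wang (1997), condition (3) alone gives no lower bound for the whole path.

**Proposition 1.** *For $1/2<H<1$ there is a bounded operator $K$, having a WVD with $\kappa_j=1$ that satisfies (3), such that $R=0$ when the whole path is observed.*

## 5 Proofs

Constants implied by $\lesssim$ and $\asymp$ do not depend on $\epsilon$, $\lambda$, $f$ or $\hat f$, and $\epsilon$ is small. Put

$$\eta_j=\eta\,\kappa_j^{-1}2^{j(1/2-H)}=\eta\,2^{j(\gamma-1/2)},\qquad \sigma'=\sigma+1/2-1/p_-.$$

Condition (4) says that $\sigma'>0$ and $p_-(\sigma+\gamma)>2\gamma$. For $\tau=\sigma$ or $\sigma'$, let $J=J(\tau)$ be the largest integer with $\eta2^{J\gamma}\le2^{-J\tau}$. Then

$$2^J\eta_J^2=\eta^22^{2J\gamma}\asymp2^{-2J\tau}\asymp\eta^{2\tau/(\tau+\gamma)}=\begin{cases}\epsilon^{2r},&\tau=\sigma,\\ \epsilon^{2r'},&\tau=\sigma'.\end{cases} \tag{5}$$

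**Two facts about a single coefficient.** First, $K^*u_\lambda=\kappa_j\psi_\lambda$ and (2) give

$$y_\lambda=\theta_\lambda+\eta_jz_\lambda,\qquad z_\lambda\sim N(0,\|Du_{0,0}\|^2). \tag{6}$$

The dependence among the $z_\lambda$ will play no role. Second, there is a constant $A$ such that

$$|[v_\lambda,u]|\le A\,2^{j(H-1/2)}\|Du\|\qquad\text{for all }u\in\mathcal U. \tag{7}$$

Indeed, if $u=\sum a_\mu u_\mu$, then $[v_\lambda,u]=a_\lambda$, and keeping one term on the right of (3) gives (7). This settles case (a), and case (b) follows by continuity. In case (c), use $|[v_\lambda,u]|\le\|D^{-1}v_\lambda\|\,\|Du\|$ and scaling.

**Upper bounds.** Consider an estimate that keeps $y_\lambda$ for $j\le J$ and uses some $\hat\theta_\lambda$ for $j>J$. All sums are over $\Lambda$.

At a level $j\le J$, negative or not, the error at $x$ is $\eta_j\sum_kz_{jk}\psi_{jk}(x)$. This sum has boundedly many nonzero terms, so its standard deviation is $\lesssim2^{j/2}\eta_j=\eta2^{j\gamma}$. These bounds sum over $j\le J$ to $O(\eta2^{J\gamma})$. Minkowski's inequality for the coarse levels and orthonormality for the fine levels give

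$$\varrho(f)\lesssim2^J\eta_J^2+\sum_{j>J}\sum_kE(\hat\theta_{jk}-\theta_{jk})^2. \tag{8}$$

Also (F1), together with Hölder's inequality when $p>2$, gives

$$\|\theta_j\|_2\le\|\theta_j\|_{p_-}\lesssim2^{-j\sigma'},\qquad f\in\mathcal F,\quad j\ge0. \tag{9}$$

For a linear estimate take $J=J(\sigma')$ and $\hat\theta_\lambda=0$. By (9) the double sum in (8) is $\lesssim2^{-2J\sigma'}$. Hence $R_L\lesssim\epsilon^{2r'}$.

For a threshold estimate take $J=J(\sigma)$ and $t_j=2(j-J)_+\,\eta_j$. Both rules satisfy

$$|\delta_t(\theta+w)-\theta|\le3\min(|\theta|,t)+3|w|\,1(|w|\ge t/2). \tag{10}$$

To see this, note that the left side equals $|\theta|$ if $|\theta|$ and $|w|$ are both below $t/2$. Otherwise bound it by $t+|w|$. This is at most $3|w|$ if $|w|\ge t/2$, and at most $3\min(|\theta|,t)$ if $|w|<t/2\le|\theta|$.

Let $j=J+i$ with $i\ge1$. Since $\eta\asymp2^{-J(\sigma+\gamma)}$, (9) can be written as

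$$\sum_k|\theta_{jk}/\eta_j|^{p_-}\lesssim2^j\,2^{-ip_-(\sigma+\gamma)}.$$

Apply (10) with $w=\eta_jz_{jk}$. Use $\min(|\theta|,t)^2\le|\theta|^{p_-}t^{2-p_-}$ and the Gaussian tail bound $E\{z_\lambda^2\,1(|z_\lambda|\ge i)\}\lesssim e^{-bi^2}$, where $b>0$ is a constant. This gives

$$\sum_kE(\hat\theta_{jk}-\theta_{jk})^2\lesssim2^J\eta_J^2\cdot2^{2i\gamma}\big\{i^2\,2^{-ip_-(\sigma+\gamma)}+e^{-bi^2}\big\}.$$

The factor after the dot is summable in $i$ because $p_-(\sigma+\gamma)>2\gamma$. By (8) and (5), $R\le R_W\lesssim\epsilon^{2r}$.

**Lower bounds.** Let $\varphi_1,\dots,\varphi_N$ be the wavelets of a level $J$ that are supported in $[0,1]$, so that $N\asymp2^J$. Put $a=c\,\eta_J$, with a constant $0<c\le1$ to be chosen, and consider the cube

$$f_\xi=a\sum_{k=1}^N\xi_k\varphi_k,\qquad\xi\in\{-1,1\}^N.$$

We claim that, whether or not the cube lies in $\mathcal F$, every estimate satisfies

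$$2^{-N}\sum_\xi\varrho(f_\xi)\ge\tfrac12e^{-2A^2}Na^2. \tag{11}$$

Let $f$ be a vertex with $\xi_k=1$, and let $g=f-2a\varphi_k$ be its neighbor. By $K\psi_\lambda=\kappa_jv_\lambda$, (7) and (2), the linear functional

$$Z(u)\longmapsto\eta^{-1}[K(g-f),u],\qquad u\in\mathcal U,$$

has norm at most $2Aa/\eta_J\le2A$ in $L^2(P)$. By the Riesz theorem it equals $E\{\zeta Z(u)\}$ for some $\zeta$ in the closed span of the $Z(u)$. This $\zeta$ is centered Gaussian, with $E\zeta^2\le4A^2$.

Weight the probability by $L=\exp(\zeta-E\zeta^2/2)$. Completing the square shows that this shifts each $Z(u)$ by $E\{\zeta Z(u)\}$ and preserves covariances (the Cameron–Martin formula). It therefore turns the law of the data under $f$ into their law under $g$. With $T_k=[\hat f,\varphi_k]$ we get

$$\begin{aligned}E_f(T_k-a)^2+E_g(T_k+a)^2&=E_f\{(T_k-a)^2+L\,(T_k+a)^2\}\\&\ge2a^2\,E\min(1,L)\ \ge\ a^2e^{-2A^2},\end{aligned}$$

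since $L\ge e^{-2A^2}$ on the event $\zeta\ge0$. Bessel's inequality gives $\varrho(f_\xi)\ge\sum_kE_{f_\xi}(T_k-a\xi_k)^2$. Averaging over $\xi$, and pairing neighbors for each $k$, proves (11).

Take $J=J(\sigma)$. Then $N^{1/p}\eta_J\lesssim2^{-Js}$, so by (F2) the cube lies in $\mathcal F$ for a small enough constant $c$. Now (11) and (5) give $R\gtrsim\epsilon^{2r}$. If $p\ge2$, then $r'=r$, and $R_L\ge R$ finishes the proof.

If $p<2$, take instead $J=J(\sigma')$. Then $\sqrt N\,\eta_J\lesssim2^{-J\sigma'}=2^{-Js}$, so for small $c$ the $2N$ spikes $\pm\sqrt N\,a\,\varphi_k$ lie in $\mathcal F$. Let $\hat f=Sf+W$ be a linear estimate with finite maximal risk. On the span of the $\varphi_k$, its risk $E\|(S-I)f+W\|^2_{L^2[0,1]}$ is a polynomial of degree at most two in the coefficients of $f$.

The uniform distributions on the spikes and on the cube both give these coefficients mean zero and covariance $a^2I$. The average risk over the spikes therefore equals the left side of (11). Hence $R_L\gtrsim Na^2\asymp\epsilon^{2r'}$, and Theorem 1 is proved. ∎

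**Proof of Proposition 1.** For $m\ge1$ let $w^m$ have as Fourier transform the indicator of

$$E_m=\{\omega:2^{m+1}-2\le|\omega|/\pi<2^{m+1}-1\}.$$

The $2\pi$-translates of each $E_m$ tile the line, up to null sets. The sets $2^{-m}E_m$ are disjoint subsets of $\{\pi\le|\omega|<2\pi\}$, so all the sets $2^jE_m$ are disjoint. Hence the dilates and translates $w^m_\lambda$ are orthonormal jointly in $m$ and $\lambda$. Define

$$u_\lambda=w^1_\lambda,\qquad v_\lambda=\sum_{m\ge1}m^{-1}w^m_\lambda,\qquad Kf=\sum_\lambda\theta_\lambda v_\lambda.$$

Then $K$ is bounded, and these families form a WVD with $\kappa_j=1$. Condition (3) holds because $|\omega|\asymp2^j$ on $2^jE_1$.

On the other hand, $m[Y,w^m_\lambda]$ has mean $\theta_\lambda$ and variance at most $m^2\eta^22^{(j+m)(1-2H)}$. This is summable in $m$ when $H>1/2$. So $m[Y,w^m_\lambda]\to\theta_\lambda$ almost surely for every $\lambda$, and the path determines $f$ exactly. ∎
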